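# Tight Bounds on Evading Stateless k-Bit Classifiers for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashing lets a server deploy a large margin classifier in very few bits. We determine how many bits are needed when users can query the classifier and alter their documents to get past it. The data are two Gaussian classes in $\mathbb R^m$ with margin $\gamma$, and the classifier keeps no memory between queries. Its encoding is otherwise arbitrary and may use a secret key of any length. To withstand $N$ label queries and relative changes of size $\epsilon$,
$$k=\Theta\big(\min\{\epsilon\sqrt N,\ \epsilon^2m\}/\gamma^2\big)$$
bits are necessary and sufficient, provided that $\epsilon/\gamma$ is below a small constant and the minimum is above a large one. Necessity follows from one efficient attack that works against all encodings. Sufficiency is attained by the random hyperplane hash of the weight vector, used with secret hyperplanes and a randomized decision rule. We also give a version of the attack for bag-of-words documents with independent terms.

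## 1 Introduction

Spam filters and malware detectors often run on clients, which receive their models from a server. Rajaram and Scholz [15] proposed random hyperplane hashing [2] for this setting. They showed that a hash of length $O(1/\gamma^2)$ preserves the label of a document of margin $\gamma$ with good probability, whatever the dimension.

That guarantee is for a document chosen independently of the hash. The author of a rejected document can instead try variations on a copy of the filter. A designer may respond with secret keys, noisy answers, nonlinear features or cryptography. Our questions are therefore **how long** a model must be to survive a given number of trials, and **which representation** survives longest.

We answer both, up to constant factors, for two Gaussian classes and for stateless classifiers, whose answers do not depend on earlier queries. An attacker who can reset the client can enforce statelessness. Our contributions are as follows.

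1. Let $\gamma^2k\ge1$ and $\epsilon\ge C\gamma\sqrt{k/m}$. Against every $k$-bit classifier, $O(\gamma^4k^2/\epsilon^2)$ label queries and two positive examples suffice to disguise a random negative example. The result is within relative distance $\epsilon$ of the original, and it is accepted almost as often as a true positive (Theorem 2).
2. Let $\epsilon/\gamma$ be small and $\gamma^2\min\{k,m\}$ large. A classifier built on a secret random hyperplane hash shows that both the number of queries and the smallest $\epsilon$ are optimal (Theorem 3).
3. For documents with independent terms and expected length $s$, and a classifier that tolerates noise in an accepted document, $O(\sqrt{ks})$ expected term changes suffice, regardless of the vocabulary size (Theorem 4).

The closest earlier work concerns linear sketches for norm estimation. Hardt and Woodruff [9] broke them with polynomially many queries, while noisy answers withstand nearly quadratically many [10]. Ahmadian, Cohen and Stemmer [1] and then Cohen and Stemmer [4] gave attacks that are quadratic up to logarithms. These attacks allow the responder to have memory, which ours does not, but they rely on the sketch being linear. We show that for stateless classifiers the quadratic limit follows from the length of the model alone, even when the point to be mislabeled is prescribed.

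Efficient evasion is also known for linear and convex decision regions [12,13]. For arbitrary regions, Etesami, Mahloujifar and Mahmoody [7] move a random point into a set in time polynomial in the inverse measure of the set and the inverse failure probability. In our problem both the accepted region and the region containing the target can have measure $2^{-\Omega(\gamma^2k)}$, so that bound is exponential.

Several ingredients are borrowed. Walking from an accepted point along signed sums of random probes is a practical attack strategy [3], and such sums also drive [1]. Measuring a drift by relative entropy is standard in stochastic control [11]. Our defence uses the leave-one-out argument of [8]. The new step is Lemma 3, which charges all resistance met along the walk to the information in the model.

Sec. 2 gives definitions and tools. Sec. 3 presents the attack and the matching defence, and compares hashes with random projections. Sec. 4 treats text documents, and Sec. 5 concludes.

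## 2 Hashed Models and Relative Entropy

The letter $G$, with or without indices, denotes a fresh standard Gaussian vector. We write $\bar x=x/|x|$, with $\bar 0=0$. Logarithms are natural.

**Definition 1 (Stateless classifier).** *A stateless classifier consists of a random state $W$ and a measurable function $f=f_W$ with values in $[-1,1]$. On query $x$ it uses fresh coins to answer $\pm1$ with mean $f(x)$. The answer $+1$ means that $x$ is accepted. It is a $k$-bit classifier if $W$ consists of a key, independent of the concept and the documents, and an arbitrary string of $k$ bits.*

Neither the key length nor the cost of computing $f$ is restricted. The classifier sees the whole document, so classifiers over hashed documents are a special case. The attacker sees only the answers.

**Definition 2 (Random hyperplane hash [2]).** *The key consists of independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^m$. The hash of $h\in\mathbb R^m$ has entries $h'_i=\operatorname{sign}\langle g_i,h\rangle$.*

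**Definition 3 (Divergence).** *For a random vector $X$ and a random variable $Y$, let*
$$D(X\mid Y)=\mathbf E\,\mathrm{KL}\big(\mathrm{law}(X\mid W,Y)\,\big\|\,\mathcal N(0,I)\big).$$
*We write $D(X)$ if $Y$ is absent. The conditioning on $W$ is always implied.*

If $X$ is standard Gaussian and independent of the key of a $k$-bit classifier, then $D(X)=I(X;W)\le k$. We collect the properties of $D$ that we need.

**Lemma 1.** *The following statements hold, also under further conditioning.*

1. *$D(X,Y)=D(Y)+D(X\mid Y)$ and $0\le D(X)\le D(X\mid Y)$.*
2. *For a function $\varphi$ determined by $W$, $\mathbf E\varphi(X)\le D(X)+\mathbf E\ln\mathbf E_Ge^{\varphi(G)}$. In particular, for $X\in\mathbb R^m$,*
$$\mathbf E\big|\mathbf E[X\mid W]\big|^2\le2D(X),\qquad \mathbf E|X|^2\le4D(X)+2m.$$
*If $\varphi$ is a sum of $[0,1]$-valued functions of disjoint groups of coordinates, then*
$$\mathbf E\varphi(X)\le D(X)+2\,\mathbf E\varphi(G).\tag{1}$$
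3. *For a vector $b$ determined by $W$,*
$$D(X+b)=D(X)+\mathbf E\langle b,X\rangle+\tfrac12\mathbf E|b|^2\le2D(X)+\mathbf E|b|^2.$$
4. *Let $\sum c_i^2=1$. If the $X_i$ are independent given $W$, and all but one have conditional mean zero, then $D(\sum c_iX_i)\le\sum c_i^2D(X_i)$.*
5. *Let $\sum c_i^2=1$. For any $X_1,\dots,X_n$ we have $D(\sum c_iX_i)\le D(X_1,\dots,X_n)$. Conversely, define the split of $X$ along $c$ by $X_i=c_iX+G_i-c_i\sum_lc_lG_l$. Then $\sum c_iX_i=X$ and $D(X_1,\dots,X_n)=D(X)$.*

*Proof.* Part 1 is the chain rule and convexity. Part 2 is the Donsker–Varadhan inequality. Its consequences use, in turn, a linear $\varphi$, the choice $\varphi=|x|^2/4$, and the bound $e^t\le1+2t$ on $[0,1]$.

For parts 3 and 4, write $D(X)$ as $\frac12\mathbf E|X|^2$ minus the differential entropy $H(X\mid W)$, plus a constant. Part 3 follows from translation invariance of $H$ and part 2. In part 4 the second moments add, and the Shannon–Stam inequality [6] gives $H(\sum c_iX_i\mid W)\ge\sum c_i^2H(X_i\mid W)$.

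For part 5, apply an orthogonal map of $\mathbb R^n$ that takes $c$ to the first basis vector. The split then becomes $X$ followed by independent standard Gaussians. □

Let $T_r\varphi(x)=\mathbf E\varphi(rx+\sqrt{1-r^2}\,G)$. For small $r$ this function is nearly linear, with an error that does not depend on the dimension.

**Lemma 2.** *Let $\varphi:\mathbb R^m\to[-1,1]$ be determined by $(W,Y)$, and let $r\in[0,1]$. Put $v=\mathbf E_G[G\varphi(G)]$ and $R(x)=T_r\varphi(x)-\mathbf E_G\varphi(G)-r\langle v,x\rangle$. For every $\omega\in(0,1]$,*
$$|\mathbf ER(X)|\le18r^2\big(D(X\mid Y)/\omega+\omega\big).$$

*Proof.* We may fix $(W,Y)$ and assume $r>0$. Let $\varphi_{\ge2}$ be the part of the Hermite expansion of $\varphi$ of degree at least two, so that $R=T_r\varphi_{\ge2}$. Hypercontractivity [14] states that $\|T_{1/\sqrt{q-1}}\,\psi\|_q\le\|\psi\|_2$ for $q\ge2$, in Gaussian norms.

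If $r^2(q-1)\le1$, this gives $\|R\|_q\le\|T_{r\sqrt{q-1}}\,\varphi_{\ge2}\|_2\le r^2(q-1)$. Otherwise $|v|\le1$ gives $\|R\|_q\le2+r\sqrt{q-1}$. In both cases $\|R\|_q\le3r^2q$.

Let $t=\pm\omega/(18r^2)$. Since $\mathbf ER(G)=0$ and $q!\ge(q/e)^q$,
$$\mathbf Ee^{tR(G)}\le1+\sum_{q\ge2}(\omega/2)^q\le1+\omega^2/2.$$
Now apply Lemma 1(2) to $tR$. □

## 3 Evading Classifiers over Hashes

The attack writes an accepted point as a sum of many small pieces, and exchanges them one at a time for pieces of the target. Each new piece is tilted towards acceptance and has slightly more weight than the piece it replaces. The extra weight is taken from a reserve of Gaussian noise.

**Definition 4 (Schedule).** *For $\theta\in(0,1)$, a $\theta$-schedule of length $J$ consists of weights $\beta_j>0$ and $0\le\alpha_j\le(1-\theta)\beta_j$, and variances $\tau_0,\dots,\tau_J>0$, such that*
$$s_j^2:=\tau_{j-1}+\alpha_j^2=\tau_j+\beta_j^2\qquad(1\le j\le J).$$
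*We write $r_j=\beta_j/s_j$.*

> **Algorithm 1.** Exchange of pieces
>
> **Require:** old pieces $A=(A_j)$, target pieces $\xi=(\xi_j)$, a schedule, a gain $\lambda>0$, and integers $n_j$ with $\kappa_j:=\lambda r_j/\sqrt{n_j}\le1$
>
> **Ensure:** new pieces $B=(B_j)$
>
> **for** $j=1,\dots,J$ **do**
>
> 1. $u_j\leftarrow\sum_{i<j}\beta_iB_i+\sum_{i>j}\alpha_iA_i$
> 2. Query $u_j+s_jG_{jl}$ for $l=1,\dots,n_j$, obtaining answers $o_{jl}$
> 3. $B_j\leftarrow\sqrt{1-\kappa_j^2}\;\xi_j+\kappa_jn_j^{-1/2}\sum_lo_{jl}G_{jl}$

The following quantities appear only in the analysis:
$$\varphi_j(g)=f(u_j+s_jg),\qquad v_j=\mathbf E_G[G\varphi_j(G)],\qquad b_j=\lambda r_jv_j,$$
$$V_j=\mathbf Ef\Big(\sum_{i\le j}\beta_iB_i+\sum_{i>j}\alpha_iA_i+\sqrt{\tau_j}\,G\Big).$$
Let $Y$ be any random variable fixed before the run. Let $F_j$ consist of $Y$, $A$, $\xi_1,\dots,\xi_j$, and the probes and answers of the first $j$ steps.

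**Lemma 3.** *Let $\omega\in(0,1]$ satisfy $72\lambda r_j^2\le\theta\omega$ for all $j$. Suppose that $D(A)$ and $\mathcal E:=D(\xi\mid Y,A)+\sum_j\kappa_j^2$ are finite. Then*
$$\frac\theta2\sum_j\mathbf E|b_j|^2\le\lambda(V_J-V_0)+D(A)+\mathcal E+36\lambda\omega\sum_jr_j^2,\tag{2}$$
$$D(B\mid Y)\le\sum_j\mathbf E|b_j|^2+2\mathcal E.\tag{3}$$

*Proof.* We first bound the cost of probing. Write $B_j=b_j+N_j$, where
$$N_j=\sqrt{1-\kappa_j^2}\;\xi_j+\kappa_jP_j,\qquad P_j=n_j^{-1/2}\sum_l(o_{jl}G_{jl}-v_j).$$
Given $(W,F_{j-1})$, the vectors $o_{jl}G_{jl}$ are independent of each other and of $\xi_j$. Each has mean $v_j$, and its density with respect to the Gaussian measure is $1+\frac12(\varphi_j(g)-\varphi_j(-g))\le2$. Its divergence is therefore at most $\ln2$, and by Lemma 1(3) centering can only lower it. Lemma 1(4) gives
$$e_j:=D(N_j\mid F_{j-1})\le D(\xi_j\mid F_{j-1})+\kappa_j^2.$$
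Earlier probes and answers are generated from $(W,A,\xi_{<j})$ and independent coins. Hence $D(\xi_j\mid F_{j-1})=D(\xi_j\mid Y,A,\xi_{<j})$, and the chain rule yields $\sum e_j\le\mathcal E$. By Lemma 1(3), $D(B_j\mid F_{j-1})\le\mathbf E|b_j|^2+2e_j$. Summing proves (3).

Next we account for the information in the pieces. Let $S_j=(B_{<j},A_{>j})$, which is a function of $F_{j-1}$. Together with $W$ it determines $\varphi_j$ and $b_j$. Put
$$a_j=D(A_j\mid S_j),\qquad c_j=D(B_j\mid S_j),\qquad E_j=\tfrac12\mathbf E|b_j|^2.$$
By the chain rule, step $j$ changes the joint divergence of the current pieces by $c_j-a_j$. This divergence starts at $D(A)$ and stays nonnegative. Thus
$$\sum_ja_j\le D(A)+\sum_jc_j.\tag{4}$$

Finally we follow $V_j$. By Definition 4,
$$V_{j-1}=\mathbf E\,T_{\alpha_j/s_j}\varphi_j(A_j),\qquad V_j=\mathbf E\,T_{r_j}\varphi_j(B_j).$$
Apply Lemma 2 to both, conditionally on $S_j$. The constant terms cancel, leaving
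$$\lambda(V_j-V_{j-1})\ge\mathbf E\langle b_j,B_j\rangle-\frac{\alpha_j}{\beta_j}\mathbf E\langle b_j,A_j\rangle-\frac\theta4(a_j+c_j)-36\lambda\omega r_j^2.$$
The identity in Lemma 1(3) gives
$$\mathbf E\langle b_j,B_j\rangle=E_j+c_j-D(N_j\mid S_j)\ge E_j+c_j-e_j,$$
and Lemma 1(2) gives $\mathbf E\langle b_j,A_j\rangle\le E_j+a_j$. Since $\alpha_j/\beta_j\le1-\theta$,
$$\lambda(V_j-V_{j-1})\ge\theta E_j+\Big(1-\frac\theta4\Big)c_j-\Big(1-\frac{3\theta}4\Big)a_j-e_j-36\lambda\omega r_j^2.$$
Summing over $j$ and using (4) proves (2). □

We can now move from a point whose noisy copies are accepted to the vicinity of any target about which the classifier has limited information.

**Theorem 1.** *For all $\delta,p\in(0,1)$ there is a constant $C$ with the following property. Let $0<\epsilon\le1$ and $1\le K\le\epsilon^2m$. Consider a stateless classifier on $\mathbb R^m$ and random vectors $y,z$, arbitrarily dependent, with $D(y),D(z)\le K$. An algorithm given $y$, $z$ and the parameters makes at most $CK^2/\epsilon^2$ queries and returns $x$ such that*
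$$\Pr(x\text{ is accepted})\ge\Pr\big(\sqrt{1-\delta}\,y+\sqrt\delta\,G\text{ is accepted}\big)-p,$$
$$\mathbf E|x-z|^2\le C\epsilon^2m.$$
*It uses $O(m)$ arithmetic operations and Gaussian samples per query.*

*Proof.* Constants in this proof depend only on $\delta$ and $p$. We run Algorithm 1 twice. The first pass removes most of the dependence between $y$ and $z$, and the second moves to $z$.

*Parameters.* For each pass we will have a number $K_0\ge1$ with $D(A)+D(\xi\mid Y,A)\le K_0$. Set
$$\theta=\frac\delta8,\quad L=\Big\lceil2\ln\frac2\epsilon\Big\rceil,\quad\lambda=\frac{3K_0}p,\quad\omega=\frac p{108(L+4/\delta)},\quad M=\Big\lceil\frac{288\lambda}{\delta\theta\omega}\Big\rceil.$$
The first pass starts from $\tau_0=\delta$ and the second from $\tau_0=\delta/2$. Their schedules are as follows.

| Pass | Steps | $\alpha_j^2$ | $\beta_j^2$ | $\tau_j$ |
|---|---|---|---|---|
| 1 | $j\le M$ | $(1-\delta)/M$ | $(1-\delta/2)/M$ | $\delta-j\delta/(2M)$ |
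| 2 | $j\le M$ | $(1-\delta/2)/M$ | $(1-\delta/4)/M$ | $\delta/2-j\delta/(4M)$ |
| 2 | $M<j\le(L+1)M$ | $0$ | $\tau_{j-1}/M$ | $(1-1/M)\tau_{j-1}$ |

Both are $\theta$-schedules with $\sum\beta_j^2+\tau_J=1$ and $s_j\le1$. We have $r_j^2\le4/(\delta M)$ for $j\le M$, and $r_j^2=1/M$ afterwards. Hence $72\lambda r_j^2\le\theta\omega$, and summing a geometric series gives
$$\sum_jr_j^2\le L+4/\delta,\qquad\sum_jr_j^2\sqrt{s_j}\le4+4/\delta.\tag{5}$$
In the second pass $\tau_J=\frac\delta4(1-1/M)^{LM}$. As $M>L$, this lies between $\epsilon^2/C$ and $\epsilon^2$. In particular $s_j\ge\epsilon/C$ in both passes.

For a small constant $c_0$, choose
$$n_j=\big\lceil\lambda^2r_j^2\sqrt{s_j}/(c_0\epsilon^2)\big\rceil,\qquad\text{so that}\qquad\kappa_j^2\le c_0\epsilon^2/\sqrt{s_j}.$$
Since $J\le CK_0L^2$ and $L^2\epsilon^{3/2}$ is bounded, we can fix $c_0$ so that $\kappa_j\le1$ and $\sum\kappa_j^2\le K_0$. By (5), a pass makes at most $J+CK_0^2/\epsilon^2\le C'K_0^2/\epsilon^2$ queries.

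The last three terms of (2) now total at most $3K_0=\lambda p$. Since $V_J-V_0\le2$, Lemma 3 gives
$$V_J\ge V_0-p,\qquad\sum_j\mathbf E|b_j|^2\le CK_0,\qquad D(B\mid Y)\le CK_0.\tag{6}$$

*First pass.* Let $A$ be the split of $y$ along $\alpha/|\alpha|$, let the $\xi_j$ be fresh Gaussians, and take $Y=z$. We may use $K_0=K$. Put $y'=M^{-1/2}\sum B_j$. By (6), $D(y'\mid z)\le CK$, and therefore $D(y',z)\le CK$.

*Second pass.* Let $A$ be the split of $y'$ along $\alpha/|\alpha|$. Let $(\xi_1,\dots,\xi_{J+1})$ be the split of $z$ along $(\beta_1,\dots,\beta_J,\sqrt{\tau_J})$, and take $Y$ empty. These pieces have joint divergence $D(y',z)$, so we may use $K_0=CK$. The output is
$$x=\sum_{j\le J}\beta_jB_j+\sqrt{\tau_J}\,G.$$

The first pass starts at $V_0=\mathbf Ef(\sqrt{1-\delta}\,y+\sqrt\delta\,G)$ and ends at the value where the second starts. The second ends at $\mathbf Ef(x)$. By (6) the mean answer drops by at most $2p$, so the acceptance probability drops by at most $p$.

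*Distance.* For a set $I$ of steps of the second pass, let $\Delta_I=\sum_{j\in I}\beta_j(B_j-\xi_j)$. We have
$$B_j-\xi_j=b_j-\Big(1-\sqrt{1-\kappa_j^2}\Big)\xi_j+\kappa_jP_j.$$
We bound the second moments of the three resulting sums.

- By Cauchy–Schwarz and (6), the first is at most $CK\sum_I\beta_j^2$.
- By Lemma 1(2,5) and $D(\xi)\le K$, the second is at most $(4K+2m)\sum_I\beta_j^2\kappa_j^4$.
- The $P_j$ are martingale differences with $\mathbf E|P_j|^2\le m$, so the third is at most $m\sum_I\beta_j^2\kappa_j^2$.

Using $K\le\epsilon^2m$, we obtain
$$\mathbf E|\Delta_I|^2\le C\epsilon^2m\sum_{j\in I}\beta_j^2/\sqrt{s_j}.\tag{7}$$
The sum is bounded by (5), because $\beta_j=r_js_j$ and $s_j\le1$. Finally,
$$x-z=\Delta_{\{1,\dots,J\}}+\sqrt{\tau_J}\,(G-\xi_{J+1}),$$
and the last term has second moment at most $\epsilon^2(3m+4K)$. The operation count follows by updating $u_j$ incrementally. □

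### 3.1 Large Margin Classifiers

We use a two-class Gaussian model, as in [16].

**Definition 5 (Gaussian concept).** *Let $0<\gamma\le1/2$ and $h\sim\mathcal N(0,I_m)$. An example with label $\pm1$ is $\pm\gamma h+\sqrt{1-\gamma^2}\,G$. The string of a $k$-bit classifier may be computed in any way from $h$ and the key. An $\epsilon$-evasion of a fresh negative example $z$ is a point $x$ with $|x-z|\le\epsilon|z|$ that is accepted when submitted.*

The parameter $\gamma$ is the margin. Chebyshev's inequality, applied to $|h|^2$, $|z|^2$ and $\langle\bar h,G\rangle$, shows that a negative example satisfies
$$\Pr\big(\langle\bar h,\bar z\rangle\le-\gamma/2\big)\ge1-O\big(1/(\gamma^2m)\big).\tag{8}$$
An evasion has $|\bar x-\bar z|\le2\epsilon$. For $\epsilon\le\gamma/8$, an evasion of such an example is therefore a mislabeled point of margin at least $\gamma/4$.

The next theorem needs no assumption that the classifier tolerates noise.

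**Theorem 2.** *For every $p\in(0,1)$ there is a constant $C$ with the following property. Let $\gamma^2k\ge1$ and $C\gamma\sqrt{k/m}\le\epsilon\le1$. Suppose that a stateless $k$-bit classifier for a Gaussian concept accepts a fresh positive example with probability $q$. An algorithm given two fresh positive examples and a fresh negative example $z$ makes at most $C\gamma^4k^2/\epsilon^2$ queries and finds an $\epsilon$-evasion of $z$ with probability at least $q-p$. The algorithm does not depend on the classifier.*

*Proof.* From the positive examples $x_1,x_2$ form
$$y=\frac{x_1+x_2+\sqrt{1-2\gamma^2}\,G}{\sqrt3}=\frac{2\gamma}{\sqrt3}\,h+\sqrt{1-\frac{4\gamma^2}3}\;G',$$
where $G'$ is standard Gaussian and independent of $(h,W)$. Take $\delta=1/4$. Given $(h,W)$, the point $\sqrt{1-\delta}\,y+\sqrt\delta\,G$ is distributed exactly as a fresh positive example, so it is accepted with probability $q$.

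Since $D(h)\le k$, Lemma 1(4) gives $D(y),D(z)\le K:=2\gamma^2k$. Apply Theorem 1 with $p/3$ in place of $p$, and with a small constant multiple of $\epsilon$ in place of $\epsilon$. Its condition on $K$ holds if $C$ is large.

Markov's inequality gives $|x-z|\le\epsilon\sqrt m/2$ except with probability $p/3$. Chebyshev's inequality gives $|z|\ge\sqrt m/2$ except with probability $4/m$. This is at most $p/3$, because the hypotheses imply $m\ge C^2$. □

### 3.2 Optimality of Random Hyperplane Hashes

The matching defence stores the hash of $h$, as in [15]. It differs in two ways: it clips the projections of the document instead of taking their signs, and it randomizes the answer.

**Definition 6 (Logistic hash classifier).** *Let $h'$ be the $k$-bit random hyperplane hash of $h$, and let $\psi(t)=\max\{-1,\min\{1,t\}\}$. Put*
$$S(x)=\frac1k\sum_{i=1}^kh'_i\,\psi(\langle g_i,\bar x\rangle).$$
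*The classifier of slope $\nu$ accepts $x$ with probability $1/(1+e^{-\nu S(x)/\gamma})$.*

**Theorem 3.** *For every $p\in(0,1)$ there are $\nu,c>0$ with the following property. Let $\gamma^2\min\{k,m\}\ge1/c$ and $0<\epsilon\le c\gamma$. For a Gaussian concept, the logistic hash classifier errs with probability at most $p$ on each class. Suppose also that*
$$N\le c\,\gamma^4k^2/\epsilon^2\qquad\text{or}\qquad\epsilon\le c\,\gamma\sqrt{k/m}.$$
*Then an attacker who makes $N$ queries and does not see the key or the hash finds an $\epsilon$-evasion of a fresh negative example with probability at most $p$. The attacker may know $h$ and have unlimited time.*

*Proof.* Take $\nu=10\ln(4/p)$, so that a point with $S\le-\gamma/10$ is accepted with probability at most $p/4$.

Given $h$ and $z$, the terms of $kS(z)$ are independent and lie in $[-1,1]$. Their mean $\mu(\rho)$ depends only on $\rho=\langle\bar h,\bar z\rangle$, and $\mu(0)=0$. Gaussian integration by parts gives, for a scalar Gaussian $G$,
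$$\mu'(\rho)=\sqrt{2/\pi}\;\Pr\big(\sqrt{1-\rho^2}\,|G|\le1\big)\ge1/2.$$
By (8) and Hoeffding's inequality, $S(z)\le-\gamma/5$ except with probability $p/4$, if $c$ is small. This proves the error bound for negative examples, and positive examples are symmetric.

Now fix $h$, $z$ and the attacker's coins. The output $x$ is a function of the list $T$ of answers. Let $w$ be the direction of $\bar x-\bar z$, or a fixed unit vector if this difference is zero, and put $Q=\frac1k\sum_i\langle g_i,w\rangle^2$. Since $\psi$ is 1-Lipschitz, $|x-z|\le\epsilon|z|$ implies
$$|S(x)-S(z)|\le2\epsilon\sqrt Q.\tag{9}$$

We bound $\mathbf EQ$ in two ways. Deleting the $i$th term of $S$ makes the classifier independent of $g_i$, and changes the log-odds of every answer by at most $\nu/(\gamma k)$. Two coins whose log-odds differ by $t$ have relative entropy at most $t^2/8$. By the independence of the $g_i$ and the chain rule,
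$$I(g_1,\dots,g_k;T)\le\sum_iI\big(g_i;T\mid(g_l)_{l\ne i}\big)\le\frac{\nu^2N}{8\gamma^2k}.$$
If $T$ were independent of the key, we would have $\mathbf Ee^{kQ/4}=2^{k/2}$. The Donsker–Varadhan inequality therefore gives
$$\mathbf EQ\le2+\frac{\nu^2N}{2\gamma^2k^2}.$$
Alternatively, $kQ$ is at most the squared operator norm of the matrix $(g_1,\dots,g_k)$. This norm has mean at most $\sqrt m+\sqrt k$ and variance at most one [5]. Hence $\mathbf EQ\le3+2m/k$ for every $N$.

Under either hypothesis, Markov's inequality gives
$$\Pr\big(2\epsilon\sqrt Q>\gamma/10\big)\le400\,\epsilon^2\,\mathbf EQ/\gamma^2\le p/4$$
for small $c$. With (9), the probability of an evasion is at most $3p/4$. □

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le c\gamma$ and $\min\{\epsilon\sqrt N,\epsilon^2m\}\ge C$. Call a stateless classifier for a Gaussian concept safe if it errs with probability at most $0.1$ on each class, and every attacker with two fresh positive examples and $N$ queries finds an $\epsilon$-evasion of a fresh negative example with probability at most $0.1$. The least $k$ for which a safe $k$-bit classifier exists is*
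$$\Theta\big(\min\{\epsilon\sqrt N,\ \epsilon^2m\}/\gamma^2\big).$$

*Proof.* Apply Theorems 2 and 3 with $p=0.1$. For the lower bound, first pad the string to at least $\lceil\gamma^{-2}\rceil$ bits. □

### 3.3 Comparison with Random Projections

Suppose that the client stores $k$ real projections $\langle g_i,h\rangle$ at infinite precision, with any stateless decision rule. Then $D(h)$ is infinite, but the proof of Theorem 2 needs only $D(y)$ and $D(z)$. The state reveals $h$ on a subspace of dimension at most $k$ and says nothing about the rest. Consequently
$$D(y),\,D(z)\le\frac k2\ln\frac1{1-4\gamma^2/3}\le\gamma^2k,$$
and Theorem 2 holds unchanged.

The experiments in [15] found that a few hash bits preserve labels as well as one real projection. In the range of Theorem 3, a constant number of hash bits also matches one real projection in resisting evasion.

## 4 Bag-of-Words Documents

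For text, the cost of a change is the number of terms inserted or deleted. We first show that the attack changes few signs.

**Lemma 4.** *In Theorem 1, the expected number of coordinates in which $x$ and $z$ differ in sign is at most $C\epsilon m$.*

*Proof.* Consider the second pass. For $l=1,\dots,L+1$, put $t_l=\tau_{lM}$ and $X_l=\sum_{j\le lM}\beta_jB_j$, and define $\zeta_l$ by
$$z=\sum_{j\le lM}\beta_j\xi_j+\sqrt{t_l}\,\zeta_l.$$
Both $X_l/\sqrt{1-t_l}$ and $\zeta_l$ are unit combinations of pieces. Given $(W,A,\xi_{\le lM})$, the probes and answers so far are independent of the later target pieces. Thus (6), the chain rule and Lemma 1(5) give
$$D\big(X_l/\sqrt{1-t_l}\big)\le CK,\qquad D(\zeta_l\mid F_{lM})\le CK.\tag{10}$$

Set $w_0=z$ and $w_l=X_l+\sqrt{t_l}\,\zeta_l$. We count sign changes along $w_0,\dots,w_{L+1},x$.

Fix $l$, and write $a=X_l/\sqrt{t_l}$ and $d=(w_l-w_{l-1})/\sqrt{t_l}$. Both are determined by $F_{lM}$. We have $w_l-w_{l-1}=\Delta_I$ for the $l$th block $I$ of $M$ steps. In this block $\sum_I\beta_j^2\le Ct_l$ and $s_j^2\ge t_l$, so (7) gives
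$$\mathbf E|d|^2\le C\epsilon^2m\,t_l^{-1/4}.$$
Let $\Phi$ be the normal distribution function. If $\zeta_l$ were a fresh Gaussian, coordinate $i$ would change sign with probability
$$|\Phi(a_i)-\Phi(a_i-d_i)|\le|d_i|\,\Phi'(a_i)+d_i^2.$$
If $X_l/\sqrt{1-t_l}$ were standard Gaussian, $\Phi'(a_i)$ would have mean $\sqrt{t_l/(2\pi)}$. By (1), (10) and $K\le\epsilon^2m\le Ct_lm$, it follows that $\mathbf E\sum_i\Phi'(a_i)\le Cm\sqrt{t_l}$.

Now apply (1) to $\zeta_l$ given $F_{lM}$, followed by Cauchy–Schwarz and $\Phi'\le1$. The expected number of changes from $w_{l-1}$ to $w_l$ is at most
$$Cm\big(\epsilon^2+\epsilon\,t_l^{1/8}+\epsilon^2t_l^{-1/4}\big).$$
Each $t_l$ is at most $1/e$ times its predecessor, and $t_{L+1}\ge\epsilon^2/C$. The total over $l$ is therefore at most $C\epsilon m$.

It remains to compare $w_{L+1}$ with $x=X_{L+1}+\sqrt{\tau_J}\,G$. By (10), the triple $(X_{L+1}/\sqrt{1-\tau_J},\,\zeta_{L+1},\,G)$ has divergence at most $CK$. For a standard Gaussian triple, each sign would differ with probability $\arccos(1-\tau_J)/\pi\le\epsilon$. A last use of (1) bounds the expected count by $CK+2\epsilon m$. □

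**Theorem 4.** *For all $\eta\in(0,1/2)$ and $p\in(0,1)$ there is a constant $C$ with the following property. Let $y,z$ be independent documents from one distribution over a finite vocabulary, in which terms occur independently and the expected number of terms is $s$. Consider a stateless $k$-bit classifier, $k\ge1$, whose string may depend on both documents. Let $y^\eta$ be obtained from $y$ by copying the status of each term from $z$, independently with probability $\eta$.*

*For every $\epsilon\in(0,1]$, an algorithm given $y$ and $z$ makes at most $Ck^2/\epsilon^2$ queries and returns a document $x$ with*
$$\Pr(x\text{ is accepted})\ge\Pr(y^\eta\text{ is accepted})-p.$$
*In expectation, $x$ differs from $z$ in at most $C(\epsilon s+\sqrt{ks})$ terms. The algorithm does not need the term probabilities.*

*Proof.* Condition on the set $U$ of terms where $y$ and $z$ differ, and on their common part. Let $m=|U|$. On $U$, the document $y$ is uniform and independent of the key, and $z$ is its complement. If $m\le k$, return $y^\eta$, which differs from $z$ in at most $\sqrt{km}$ terms.

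Otherwise define $\hat y\in\mathbb R^U$ by $\hat y_i=|G_i|$ if term $i$ occurs in $y$, and $\hat y_i=-|G_i|$ if not. This vector is standard Gaussian and independent of the key, so $D(\hat y)=D(-\hat y)\le k$.

Interpret $u\in\mathbb R^U$ as the document consisting of the common part and the terms with $u_i>0$. Then $-\hat y$ represents $z$. For $\delta=\sin^2(\pi\eta)$, the point $\sqrt{1-\delta}\,\hat y+\sqrt\delta\,G$ represents $y^\eta$, because each sign flips independently with probability $\eta$.

Apply Theorem 1 and Lemma 4 to the pair $(\hat y,-\hat y)$, with $\max\{\epsilon,\sqrt{k/m}\}$ in place of $\epsilon$. The output differs from $z$ in at most $C(\epsilon m+\sqrt{km})$ terms in expectation. Finally average over the conditioning, using $\mathbf Em\le2s$ and Jensen's inequality. □

If $z$ is independent of $(y,W)$, then $y^\eta$ is just a randomly corrupted copy of $y$. The theorem thus applies to every stateless filter that recognizes such copies from a $k$-bit fingerprint of $y$. We do not claim a matching lower bound for text.

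## 5 Conclusion

We determined, up to constant factors and in the range of Corollary 1, how many bits a stateless classifier for a Gaussian concept needs in order to withstand a given number of queries. The number of queries it can survive grows quadratically with its length, until it holds about $\epsilon^2m/\gamma^2$ bits. No encoding does better, and the random hyperplane hash of the weight vector attains this rate when the key is secret and the answers are randomized. The attack carries over to documents with independent terms. Classifiers that remember their queries are not covered, and their optimal length remains to be determined.
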